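# Exact Rates and Thresholds for Learning a Vanishing Prompt in Contaminated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated mixture of experts combines a frozen pre-trained expert with a trainable prompt whose weight $\lambda$ may tend to zero. We ask how fast a given prompt can vanish and still be learned, and what maximum likelihood returns when it vanishes faster. For Gaussian linear experts we prove three results. (i) A prompt with more than twice the pre-trained variance is learned polynomially faster than the known worst-case rate $n^{-1/2}/\lambda$. Its slope, variance, intercept and weight have four different local minimax rates, which we find up to constants. (ii) Maximum likelihood has a sharp threshold, set by the convex geometry of the input domain. Below it, the fitted variance tends to twice the pre-trained variance, whatever the true prompt is. (iii) The same geometry gives the exact minimax squared Hellinger risk. It is asymptotic to $\frac{\log\log n}{16n}$ on a cube and to $\frac{d\log\log n}{16n}$ on a $d$-dimensional ball.

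## 1 INTRODUCTION

The contaminated mixture of experts (MoE) models fine-tuning as a mixture of a frozen expert and a trainable one, called the prompt. Yan et al. (2025) identify *prompt vanishing*, where the weight $\lambda^*$ of the prompt tends to zero, as one of two obstacles to estimation. Their bounds are worst-case over the parameter space and say nothing about the prompt once $\lambda^*\lesssim n^{-1/2}$. We study a question about individual prompts:

*How fast can a given prompt vanish and still be learned, and what does maximum likelihood return when it vanishes faster?*

**Problem setting.** We take the Gaussian linear experts of their Section 3.2.1. We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with density $p_*=p_{\lambda^*,G_*}$, where
$$p_{\lambda,G}=(1-\lambda)f_{G_0}+\lambda f_G,\qquad f_G(x,y)=\bar f(x)\,\mathcal N(y\mid a^\top x+b,\nu),\qquad G=(a,b,\nu).$$
The parameter $G_0=(a_0,b_0,\nu_0)$ is known, and we write $p_0=f_{G_0}$. The inputs lie in a convex body $\mathcal X=-\mathcal X\subset\mathbb R^d$, on which their density $\bar f$ is bounded above and away from zero. The parameter space is $\Xi=[0,1]\times\Theta$, where $\Theta\subset\mathbb R^{d+1}\times(0,\infty)$ is a compact box whose interior contains $G_0$ and $(a_0,b_0,2\nu_0)$. We call the prompt *light* if $\nu^*<2\nu_0$ and *heavy* if $\nu^*>2\nu_0$.

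**Maximum likelihood estimation (MLE).** Put $\ell(p)=\sum_i\log(p/p_0)(X_i,Y_i)$. The MLE $(\hat\lambda,\hat a,\hat b,\hat\nu)$ is any measurable maximizer of $\ell$ over $\Xi$, and $\hat p$ is its density.

**Related works.** Gadat et al. (2020) and Do et al. (2023) obtained worst-case rates for contamination models without covariates. Yan et al. (2025) treated experts, and Yan et al. (2026) treated multinomial logistic experts. The recent minimax rates of Nguyen et al. (2026) for location-scale mixtures assume weights bounded away from zero.

Chen and Li (2009) point out that the Fisher information for the weight can be infinite in normal mixtures. Battey et al. (2024) analyze this when both components are known. The power of $\lambda^*$ in our Proposition 2 is the one in the detection boundary of Cai, Jeng and Jin (2011), who study testing. Hartigan (1985) and Liu and Shao (2004) showed that the likelihood ratio diverges when the means are unbounded. Our last theorem follows the pattern of thresholding for a sparse normal mean (Donoho et al., 1992).

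**Challenges.**

*(i) No regular expansion.* For a heavy prompt, the information sits where the two weighted components cross. This region moves to infinity in $y$ and shrinks to a cap of $\mathcal X$ in $x$.

*(ii) Spurious prompts.* The MLE searches all such regions at once. Exact constants require counting them, and controlling the likelihood on each, up to factors $(\log n)^{o(1)}$.

**Table 1.** MLE rates for a fixed heavy prompt, with $\varepsilon_n=n^{-1/2}(\lambda^*)^{-\nu^*/(2(\nu^*-\nu_0))+o(1)}$.

| | $a$ | $\nu$ | $b$ | $\log\lambda$ |
|---|---|---|---|---|
| Yan et al. (2025, Thm. 4), up to logarithms | $n^{-1/2}/\lambda^*$ | $n^{-1/2}/\lambda^*$ | $(n^{-1/2}/\lambda^*)^{1/2}$ | $n^{-1/2}/\lambda^*$ |
| Theorems 1 and 2, up to constants | $\varepsilon_n$ | $\varepsilon_n\log n$ | $\varepsilon_n\log^{3/2}n$ | $\varepsilon_n\log^2n$ |

**Contributions.**

*1. Local minimax rates:* We determine the rates in Table 1 and show that the MLE attains them.

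*2. A sharp threshold:* We find the exact signal strength at which the MLE loses the prompt, and we describe what it fits instead.

*3. The exact minimax risk:* We find the minimax constant for density estimation and its dependence on the shape of $\mathcal X$.

**Organization.** Section 2 defines the two quantities that govern the results. Section 3 gives the rates, Section 4 the threshold and the minimax constant, and Section 5 concludes. Proofs are in the appendices.

**Notations.** We write $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$ and $|A|$ for volume. The laws with densities $p_0$ and $p_*$ are $P_0$ and $P_*$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. "W.h.p." means with probability tending to one.

## 2 PRELIMINARIES

Replacing $Y$ by $Z=(Y-a_0^\top X-b_0)/\sqrt{\nu_0}$, **we assume from now on that $G_0=(0,0,1)$.** For $\theta\in\mathbb R^d$ put
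$$H(\theta)=\max_{x\in\mathcal X}\theta^\top x,\qquad s_\theta(x)=H(\theta)-\theta^\top x,\qquad \mathcal X_\theta=\{x\in\mathcal X:s_\theta(x)\le1\}.$$
The set $\mathcal X_\theta$ is a cap of $\mathcal X$. The next definition counts essentially different caps.

**Definition 1.** Let $\rho(\theta,\theta')=\max_{x\in\mathcal X}\big|\log\frac{1+s_\theta(x)}{1+s_{\theta'}(x)}\big|$. Let $N(T)$ be the largest size of a subset of $\{\|\theta\|\le T\}$ that is $1$-separated for $\rho$. Define
$$K_n=\tfrac14\log\log n+\log N(\sqrt{\log n}).$$

**Proposition 1.** *Always $K_n\asymp\log\log n$. If $\mathcal X$ is a polytope, then $K_n\sim\frac14\log\log n$. If it is a Euclidean ball, then $K_n\sim\frac d4\log\log n$.*

The following interpretation is not needed in the proofs. The map $\theta\mapsto\theta/(1+H(\theta))$ identifies $\rho$, within a factor $2$, with the Hilbert metric of the polar body of $\mathcal X$. The set $\{\|\theta\|\le T\}$ then lies between balls of radius $\frac12\log T\pm C$. So $K_n\sim\frac14(1+\mathrm{Ent})\log\log n$ whenever the volume entropy $\mathrm{Ent}$ of that geometry exists as a limit. Vernicos and Walsh (2018) relate $\mathrm{Ent}$ to approximation by polytopes and show that $\mathrm{Ent}\le d-1$.

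The second quantity is the size of the prompt, $h_*=h(p_*,p_0)$.

**Proposition 2.** *Fix $G_*\ne G_0$ and let $\lambda^*\to0$. A light prompt has $h_*\asymp\lambda^*$. A heavy prompt has*
$$h_*^2\asymp\tau^{-1}e^{-\tau^2/2}|\mathcal X_{\tau a^*}|=(\lambda^*)^{\nu^*/(\nu^*-1)+o(1)},$$
*where $\tau>0$ solves $\frac12(\nu^*-1)\tau^2+(H(a^*)+|b^*|)\tau=\nu^*\log(1/\lambda^*)$.*

Both propositions are proved in Appendix C.

## 3 HEAVY PROMPTS

In this section and Section 4.1, $G_*\neq G_0$ is fixed and $\lambda^*\le n^{-c_0}$ for some $c_0>0$. Put
$$\varepsilon_n=\frac1{\sqrt n\,h_*},\qquad \mathcal U_n=\{(\lambda,G)\in\Xi:nh^2(p_{\lambda,G},p_*)\le1\}.$$

**Theorem 1 (MLE rates).** *Suppose that $\nu^*>2$, $b^*\ne0$ and $\varepsilon_n\log^2n\to0$. Uniformly over true parameters $(\lambda,a,b,\nu)\in\mathcal U_n$,*
$$\|\hat a-a\|=O_P(\varepsilon_n),\qquad |\hat\nu-\nu|=O_P(\varepsilon_n\log n),$$
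$$|\hat b-b|=O_P(\varepsilon_n\log^{3/2}n),\qquad |\log(\hat\lambda/\lambda)|=O_P(\varepsilon_n\log^2n).$$

The proof is in Appendix A.2. For example, take $\nu^*=3$ and $\lambda^*=n^{-1/2}$. The worst-case bounds for the prompt are then vacuous, while all four errors are at most $n^{-1/8+o(1)}$. This prompt remains learnable down to $\lambda^*=n^{-2/3+o(1)}$.

**Theorem 2 (Minimax lower bounds).** *Suppose also that $a^*\ne0$ and that $G_*$ is interior to $\Theta$. For each $(\vartheta,j)\in\{(a,0),(\nu,1),(b,\frac32),(\log\lambda,2)\}$ and all large $n$,*
$$\inf_{\bar\vartheta}\sup_{(\lambda,G)\in\mathcal U_n}P_{\lambda,G}\big(\|\bar\vartheta-\vartheta\|\ge c\,\varepsilon_n\log^jn\big)\ge\tfrac13 .$$
*If instead $\log^{-2}n\lesssim\varepsilon_n\le1$, no estimator of $\log\lambda$ is uniformly consistent on $\mathcal U_n$.*

The proof is in Appendix B.1. The rates differ because the prompt is seen only through a window of width $(\log n)^{-1/2}$ near $|z|\asymp\sqrt{\log n}$. The slope can be read from first derivatives of its log-density there. The variance needs a second derivative. The intercept and weight also need extrapolation back to the center.

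## 4 WEAK PROMPTS

### 4.1 The threshold of the MLE

Let $I_n=n\,\mathrm{KL}(p_*\,\|\,p_0)$.

**Theorem 3 (MLE threshold).** *Suppose that $\nu^*\ne2$. The following limits hold in probability.*

*(i) If $\liminf I_n/K_n>1$, then $h(\hat p,p_*)/h_*\to0$ and $(\hat a,\hat\nu)\to(a^*,\nu^*)$. For a light prompt, also $\hat b\to b^*$ and $\hat\lambda/\lambda^*\to1$.*

*(ii) If $\limsup I_n/K_n<1$, which includes $\lambda^*=0$, then*
$$2-\hat\nu=(\log n)^{-1/2+o_P(1)},\qquad \sqrt n\,\hat\lambda\to0,\qquad \ell(\hat p)/K_n\to1.$$

**Corollary 1.** *For a light prompt, let $\lambda_n^{\rm c}=\big(2K_n/(n\chi^2(f_{G_*}\|p_0))\big)^{1/2}$. The MLE of $G_*$ is consistent if $\liminf\lambda^*/\lambda_n^{\rm c}>1$ and inconsistent if $\limsup\lambda^*/\lambda_n^{\rm c}<1$. A moment estimator is consistent whenever $\sqrt n\lambda^*\to\infty$.*

Both are proved in Appendix A.3. For fixed $G_*$, Theorem 4 of Yan et al. (2025) assumes $\sqrt n\lambda^*/\log n\to\infty$. Corollary 1 gives the sharp condition. It also exhibits prompts that can be learned, but not by maximum likelihood.

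### 4.2 The exact minimax risk

Let $\tilde p=\hat p$ if $\ell(\hat p)\ge K_n+2\sqrt{\log\log n}$, and $\tilde p=p_0$ otherwise.

**Theorem 4 (Minimax constant).** *With the infimum taken over all density estimators,*
$$\inf_{\bar p}\sup_{(\lambda^*,G_*)\in\Xi}\mathbb E\,h^2(\bar p,p_*)\ \sim\ \sup_{(\lambda^*,G_*)\in\Xi}\mathbb E\,h^2(\tilde p,p_*)\ \sim\ \frac{K_n}{4n}.$$

The proof is in Appendix B.2. The supremum includes prompts that merge with the pre-trained expert. For comparison, Theorem 1 of Yan et al. (2025) bounds the Hellinger error by $C\sqrt{\log n/n}$.

## 5 DISCUSSION

The cost of prompt vanishing is set by the variance ratio, and the point at which the MLE fails is set by the shape of the input domain.

**Practical implications.** A small weight need not make a prompt unlearnable, and the slope of a heavy prompt is its most reliable parameter. A fitted prompt with a tiny weight and a variance just below $2\nu_0$ is what pure noise produces asymptotically.

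**Limitations and future directions.** The proofs use Gaussian linear experts and a symmetric domain. Theorems 1 and 2 leave out $\nu^*=2\nu_0$ and $b^*=b_0$. The limits in Section 4 are on the scale $\log\log n$, and we make no claim about their accuracy at practical sample sizes.

# Supplement

Appendix A states the lemmas and derives the results on the MLE. Appendix B proves the minimax bounds. Appendix C proves Lemmas 1–7 and the propositions.

Throughout, $n$ is large and
$$T=\sqrt{\log n},\quad \Lambda=\log\log n,\quad R_G=f_G/p_0,\quad \Delta_*=p_*/p_0-1,\quad \omega(v)=\min(v,v^2).$$
Constants depend on $G_*$ only in statements where it is fixed.

## A PROOFS FOR THE MLE

### A.1 Decomposition of the model

Fix a small $\lambda_0\le1/2$. The model is covered by
$$\mathcal B=\{\nu\le\tfrac32\text{ or }\lambda\ge\lambda_0\},\qquad \mathcal T=\{\nu\ge\tfrac32,\ n^{-3}\le\lambda\le\lambda_0\},\qquad \mathcal Z=\{\lambda<n^{-3}\}.$$
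If $p_*\in\mathcal Z$, the law of the sample is within $n^{-2}$ of $P_0^n$ in total variation. In statements that hold w.h.p. we then replace $p_*$ by $p_0$.

Call a class of densities *regular* if, for all $0<\epsilon\le\epsilon'$, each subset of Hellinger diameter at most $\epsilon'$ is covered by $(C\epsilon'/\epsilon)^C$ brackets of Hellinger width $\epsilon$.

**Lemma 1.**

(a) *For $G,G'$ in a compact subset of $\Theta\setminus\{G_0\}$, $|\lambda-\lambda'|+\lambda\|G-G'\|\lesssim\|p_{\lambda,G}-p_{\lambda',G'}\|_1$.*

(b) *If $G_*\ne G_0$ is fixed and $\|p_{\lambda,G}-p_*\|_1/\lambda^*\to0$, then $G\to G_*$ and $\lambda/\lambda^*\to1$.*

(c) *There is a bounded function $\pi(x,z)$ with values in some $\mathbb R^J$ such that $\|p-p'\|_1\lesssim\|\int\pi\,(p-p')\|$ on the whole model.*

(d) *$\mathcal B$ is regular. Its members close enough to $p_0$ satisfy $(p-p_0)^2/p_0\lesssim h^2(p,p_0)e^{-cz^2}$.*

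**Lemma 2.** *Let $\mathcal C$ be regular and let $p_*$ be any member of the model.*

(a) *$P_*\big(\exists p\in\mathcal C:nh^2(p,p_*)\ge v,\ \ell(p)\ge\ell(p_*)\big)\le Ce^{-cv}$. This also holds for $\mathcal C=\mathcal Z$.*

(b) *$\mathbb E_*\sup\{(\ell(p)-\ell(p_*))_+:p\in\mathcal C,\ nh^2(p,p_*)\le v\}\lesssim\sqrt v$.*

Next we describe where a member $p=p_{\lambda,G}$ of $\mathcal T$ differs from $p_0$. Put
$$g=\lambda R_G,\qquad w=\omega(g)p_0,\qquad W=\int w,$$
$$\theta=a/\nu,\qquad \beta=b/\nu,\qquad m=H(\theta)+|\beta|,\qquad \delta=2/\nu-1 .$$
Write $\zeta=|z|$ and $\tilde x=\operatorname{sgn}(z)x$. Expanding the Gaussian densities gives
$$\log g=Q(\zeta)-\zeta S+O(1),\tag{1}$$
where
$$Q(\zeta)=\log\lambda+\tfrac12(1-1/\nu)\zeta^2+m\zeta,\qquad S=s_\theta(\tilde x)+2|\beta|\mathbf 1_{\{z\beta<0\}}\in[0,2m].$$
Let $\tau\lesssim T$ be the positive root of $Q$, and let $\psi(\zeta)=\min\{Q(\zeta),2Q(\zeta)\}-\zeta^2/2$. Set $t=\min(\tau,2m/\delta)$ if $\delta>0$, and $t=\tau$ otherwise. Finally put
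$$\kappa=2m-\delta t\ge0,\qquad r=(\kappa+\sqrt{|\delta|}+1/\tau)^{-1},\qquad \bar t=t+r,\qquad \Psi=1+\psi(t)-\psi(\zeta)+\zeta S .$$
Note that $1/\tau\lesssim r\le\tau$. For a small fixed $c_1>0$, the *profile* of $p$ is
$$\Pi=\frac{\exp\{-c_1|\zeta-t|/r-c_1s_{\bar t\theta}(\tilde x)\}}{r\,|\mathcal X_{\bar t\theta}|}.$$
Its *core* is $\mathcal K=\mathcal X_{\bar t\theta}\times([0,\tau]\cap[t-\frac r2,t+\frac r2])$ if $\beta\ge0$, and the negative of this set otherwise. Let $\Pi_0$ be the profile with $(t,r,\theta)=(0,1,0)$.

**Lemma 3.** *On $\mathcal T$ the following hold.*

(a) *$h(p,p')\asymp\|\sqrt w-\sqrt{w'}\|_2\gtrsim|\lambda-\lambda'|$, and $h^2(p,p_0)\asymp W$.*

(b) *$\Psi\gtrsim1+|\zeta-t|/r+|\delta|(\zeta-t)^2+\zeta^2/T^2+(\zeta+\bar t)S+\log_+g$.*

(c) *$e^{\psi(t)-2\Psi}\lesssim w\lesssim e^{\psi(t)-\Psi}$ and $W\asymp e^{\psi(t)}r|\mathcal X_{\bar t\theta}|$. Moreover $we^{\Psi/2}\lesssim W\Pi$, $\int\Pi\lesssim1$, and $w\asymp W/|\mathcal K|$ on $\mathcal K$.*

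A *cell* with center $p^\circ\in\mathcal T$ is a subset of $\mathcal T$ whose members satisfy $|\log(g/g^\circ)|\le\Lambda^{-3}\Psi^\circ$.

**Lemma 4.** *Every cell is regular, and its members satisfy $W\asymp W^\circ$ and $w\lesssim W^\circ\Pi^\circ$. There is a partition of $\mathcal T$ into at most $T^C$ cells such that, for each $v>0$, the cells with $W^\circ\in[v,2v]$ satisfy:*

(a) *There are at most $\Lambda^Ce^{K_n}$ of them.*

(b) *For $\epsilon\in(0,1)$, at most $\Lambda^CT^{-\epsilon/2}e^{K_n}$ contain a member with $\delta\notin[T^{-1-\epsilon},T^{-1+\epsilon}]$.*

(c) *For any profile $\Pi'$ and $R\ge1$, at most $\Lambda^Ce^{CR}$ have $\int\sqrt{\Pi^\circ\Pi'}\ge e^{-R}$.*

**Lemma 5.** *Fix a heavy prompt, with $\lambda^*\le n^{-c_0}$ and $\varepsilon_n\le1$. If $h(p_{\lambda,G},p_*)\le\eta h_*$ with $\eta$ below a small constant, then $p_{\lambda,G}\in\mathcal T$ and*
$$\|a-a^*\|\lesssim\eta,\quad|\nu-\nu^*|\lesssim\min(T^2\eta,\ \eta+T^{-1}),\quad|b-b^*|\lesssim T^3\eta,\quad|\log(\lambda/\lambda^*)|\lesssim T^4\eta .$$
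*If $b^*\ne0$, also $|\log(g/g_*)|\lesssim T^3\eta\Psi_*$.*

Now let $p_*$ be any sequence with $h_*\to0$. Let $\Pi_*$ be its profile if $p_*\in\mathcal T$, and $\Pi_0$ otherwise. Lemmas 1(d) and 3 give
$$\omega(|\Delta_*|)p_0\lesssim h_*^2(\Pi_*+\Pi_0),\qquad \int_{\Delta_*>B}\Delta_*\,dP_0\lesssim h_*^2B^{-c}\quad(B\ge1).\tag{2}$$
We call a cell of the partition:

- *faint* if $nW^\circ<e^{-\Lambda^3}$, and *active* if $e^{-\Lambda^3}\le nW^\circ\le\Lambda^3$;
- *near* if $\int\sqrt{\Pi^\circ(\Pi_*+\Pi_0)}\ge e^{-\Lambda^{3/4}}$, and *far* otherwise.

By Lemma 4 there are at most $\Lambda^Ce^{K_n}$ active cells, and at most $e^{C\Lambda^{3/4}}$ of them are near. Since $gp_0\le\sqrt{wp_0}+w$, every member of a far cell satisfies
$$\lambda\lesssim e^{-\Lambda^{3/4}}\sqrt{W^\circ}+W^\circ.\tag{3}$$

**Lemma 6.** *If $h_*\to0$, then $(4-o(1))nh_*^2\le I_n\lesssim nh_*^2$, and $\ell(p_*)$ has mean $I_n$ and variance $O(nh_*^2)$. If $nh_*^2\le\Lambda^2$, each of the following holds w.h.p.*

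(a) *$\ell\le1$ on $\mathcal Z$ and on all faint cells.*

(b) *On any prescribed family of $M$ active cells, $\ell\le\ell(p_*)+\log M+\sqrt\Lambda$.*

(c) *On any prescribed family of $M$ far active cells, $\ell\le\log M+\sqrt\Lambda$.*

**Lemma 7.** *Fix $\epsilon\in(0,\frac12)$ and put $I=(1-\epsilon)K_n$. The model contains $M\ge e^{K_n-o(\Lambda)}$ densities $p_j$ with the following properties.*

(a) *$nh^2(p_i,p_j)\sim I/2$ uniformly in $i\ne j$. Under $p_j$, w.h.p. uniformly in $j$, $\ell(p_j)\le(1-\epsilon/2)K_n$.*

(b) *If $\lambda^*\to0$ and $nh_*^2\le\Lambda^2$, then $\max_j\ell(p_j)\ge(1-2\epsilon)K_n$ w.h.p. under $p_*$.*

**Lemma 8.** *Let $p_*$ be any sequence in the model.*

(a) *$P_*(nh^2(\hat p,p_*)\ge C\Lambda+v)\le Ce^{-cv}$ for $v\ge0$.*

(b) *W.h.p., either $nh^2(\hat p,p_*)\le C\Lambda^{3/4}$, or both $nh_*^2\le\Lambda^2$ and $\ell(\hat p)<K_n+2\sqrt\Lambda$.*

*Proof.* For (a), apply Lemma 2(a) to $\mathcal B$, to $\mathcal Z$ and to each of the $T^C$ cells.

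For (b), part (a) puts $\hat p$ w.h.p. in the ball $\{nh^2(\cdot,p_*)\le\Lambda^{3/2}\}$. Suppose first that $nh_*^2>\Lambda^2$. By Lemma 3(a), any two members of $\mathcal T$ in this ball have $\|\sqrt w-\sqrt{w'}\|_2=o(\sqrt W)$. Hence $W\asymp W'$ and $\int\sqrt{ww'}\gtrsim W$. By Lemma 4(c) the ball meets at most $\Lambda^C$ cells, and Lemma 2(a) gives the first alternative.

If $nh_*^2\le\Lambda^2$, the ball meets only $\mathcal B$, $\mathcal Z$, faint cells and active cells. When $\hat p$ lies in $\mathcal B$ or in a near active cell, Lemma 2(a) and a union bound give the first alternative. Otherwise Lemma 6(a) and (c) give the second. ∎

### A.2 Proof of Theorem 1

Let the true density $p$ have its parameter in $\mathcal U_n$. By Lemma 8(a), $\hat p$ lies w.h.p. in the ball of radius $\Lambda/\sqrt n=\Lambda\varepsilon_nh_*$ around $p_*$. Since $T^3\Lambda\varepsilon_n=o(\Lambda/T)$, the last claim of Lemma 5 shows that this ball is a cell with center $p_*$. It is therefore regular, and Lemma 2(a) gives $h(\hat p,p)=O_P(n^{-1/2})$.

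Thus both $\hat p$ and $p$ are within $O_P(\varepsilon_nh_*)$ of $p_*$. Apply Lemma 5 to each and use the triangle inequality. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

(i) By Lemma 6, $nh_*^2\gtrsim\Lambda$, and w.h.p. $\ell(\hat p)\ge\ell(p_*)>K_n+2\sqrt\Lambda$. Lemma 8(b) gives $h(\hat p,p_*)=o_P(h_*)$. For a heavy prompt, apply Lemma 5. For a light prompt, apply Proposition 2 and Lemma 1(b).

(ii) Here $nh_*^2\lesssim\Lambda$, and w.h.p. $\ell(p_*)\le(1-c)K_n$. Lemma 7(b) gives $\ell(\hat p)\ge(1-o_P(1))K_n$, and Lemma 8(a) gives $nh^2(\hat p,p_*)=O_P(\Lambda)$.

We now locate $\hat p$. Lemma 2(b) excludes $\mathcal B$, Lemma 6(a) excludes $\mathcal Z$ and the faint cells, and Lemma 6(b) excludes the near active cells. So $\hat p$ lies w.h.p. in a far active cell. Then (3) gives $\sqrt n\hat\lambda\to0$, and Lemma 6(c) gives $\ell(\hat p)/K_n\to1$.

On the far active cells counted in Lemma 4(b), Lemma 6(c) gives $\ell\le K_n-\epsilon\Lambda/4+o(\Lambda)$. These cells are therefore excluded too. Hence $2/\hat\nu-1\in[T^{-1-\epsilon},T^{-1+\epsilon}]$ w.h.p. for every $\epsilon$. ∎

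For the corollary, dominated convergence gives $I_n\sim\frac n2(\lambda^*)^2\chi^2(f_{G_*}\|p_0)$, so Theorem 3 applies. The moment estimator minimizes $\|\int\pi p-\frac1n\sum_i\pi(X_i,Z_i)\|$ over the model. Its $L^1$ error is $O_P(n^{-1/2})$ by Lemma 1(c), and Lemma 1(b) gives consistency. ∎

## B PROOFS FOR THE MINIMAX BOUNDS

### B.1 Proof of Theorem 2

Changing the sign of $z$ if needed, assume $b^*>0$. For $p_*$ we have $t=\tau\asymp T$, $r\asymp1/T$ and $|\delta|\asymp1$. On $\{z<0\}$ we have $S\gtrsim1$, so $\Psi\gtrsim T$ there. Also $s_{a^*}(x)\lesssim S$ everywhere.

Suppose that a member $p$ of $\mathcal T$ has $g=g_*e^q$, where
$$|q|\lesssim\eta\Psi^4,\qquad q\le\Psi/4.\tag{4}$$
By Lemma 3,
$$h^2(p,p_*)\lesssim\int w_*q^2e^{2q_+}\lesssim\eta^2\int e^{\psi(t)-\Psi/2}\Psi^8\lesssim\eta^2h_*^2 .$$
Take $\eta=c\varepsilon_n$ with $c$ small, so that $nh^2(p,p_*)\le1/100$. The two laws of the sample are then within $1/3$ in total variation. By Le Cam's two-point argument, it suffices to find such a $p$ with the stated parameter gaps. Put $\xi=z-a^{*\top}x-b^*$.

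*Slope.* Subtract $\eta s_{a^*}(x)$ from the mean of the prompt, so that $a=(1+\eta)a^*$. Then $q=-[(\xi+\eta s_{a^*})^2-\xi^2]/(2\nu^*)$. Hence $|q|\lesssim\eta(1+\zeta)S\lesssim\eta\Psi$, and (4) holds.

*Variance, intercept and weight.* Let $x_0$ maximize $a^{*\top}x$, and put $\xi_0=\tau-a^{*\top}x_0-b^*\asymp T$. Take
$$q=-\alpha(\xi-\xi_0)^2/(2\nu^*),\qquad \alpha=T^2\eta .$$
By Lemma 3(b), $|\xi-\xi_0|\le|z-\tau|+s_{a^*}(x)\lesssim\Psi^2/T$, where on $\{z<0\}$ we use $\Psi\gtrsim T$. So (4) holds. Completing the square shows that $g_*e^q=\lambda R_G$ with $a=a^*$ and
$$\nu=\frac{\nu^*}{1+\alpha},\qquad b=b^*+\frac{\alpha\xi_0}{1+\alpha},\qquad\log\frac\lambda{\lambda^*}=-\frac{\alpha\xi_0^2}{2\nu^*(1+\alpha)}-\frac{\log(1+\alpha)}2 .$$
The gaps have orders $T^2\eta$, $T^3\eta$ and $T^4\eta$. For the last claim of the theorem, take $\eta=cT^{-4}$ instead. ∎

### B.2 Proof of Theorem 4

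*Upper bound.* Take any sequence $p_*$. By Lemma 8(b), $nh^2(\hat p,p_*)=o_P(\Lambda)$ on the event that $\ell(\hat p)$ reaches the threshold. Lemma 8(a) gives uniform integrability, so this event contributes $o(\Lambda)$ to $n\mathbb Eh^2(\tilde p,p_*)$.

The complementary event contributes at most
$$nh_*^2\,P_*\big(\ell(p_*)<K_n+2\sqrt\Lambda\big).$$
There are three cases.

- If $nh_*^2\le(1+\epsilon)K_n/4$, this is at most $(1+\epsilon)K_n/4$.
- If $(1+\epsilon)K_n/4<nh_*^2\le K_n$, the probability tends to zero by Lemma 6 and Chebyshev's inequality.
- If $nh_*^2>K_n$, then $\mathbb E_*e^{-\ell(p_*)/2}\le e^{-nh_*^2}$ and Markov's inequality make the whole term $o(1)$.

*Lower bound.* Take the $p_j$ of Lemma 7. For an estimator $\bar p$, let $A=\{j:nh^2(\bar p,p_j)\le(1-\epsilon)I/4\}$. Since $h$ is a Hilbert space distance, a nonempty $A$ satisfies
$$\frac1{\#A}\sum_{j\in A}nh^2(\bar p,p_j)\ge\frac1{2(\#A)^2}\sum_{i,j\in A}nh^2(p_i,p_j)=\Big(1-\frac1{\#A}+o(1)\Big)\frac I4 .$$
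So $\#A\le2/\epsilon$. Changing measure to $P_0$ and using Lemma 7(a),
$$\frac1M\sum_jP_{p_j}(j\in A)\le o(1)+\frac2\epsilon\cdot\frac{e^{(1-\epsilon/2)K_n}}M\to0 .$$
The minimax risk is thus at least $(1-o(1))(1-\epsilon)^2K_n/(4n)$. Let $\epsilon\to0$ in both bounds. ∎

## C PROOFS FOR AUXILIARY RESULTS

### C.1 Caps, and proof of Proposition 1

**Lemma 9.**

(a) *For $R\ge1$, $|\{s_\theta\le R\}|\le R^d|\mathcal X_\theta|$. The cap $\mathcal X_\theta$ contains the homothet of $\mathcal X$ with ratio $1/(1+2H(\theta))$ centered at any maximizer of $\theta^\top x$.*

(b) *$\rho(\theta,v\theta)\le|\log v|$ for $v>0$. A $\rho$-ball of radius $R\ge1$ contains at most $e^{CR}$ points that are $1$-separated.*

(c) *For fixed $c>0$, $\int_{\mathcal X}e^{-c(s_\theta+s_{\theta'})}\lesssim(|\mathcal X_\theta||\mathcal X_{\theta'}|)^{1/2}e^{-\rho(\theta,\theta')/4}$.*

*Proof.* Part (a) follows by shrinking towards a point $x_0$ with $s_\theta(x_0)=0$.

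The first claim of (b) follows from $s_{v\theta}=vs_\theta$. For the second, give affine functions the norm $\sup|\cdot|/(1+s_\theta)$, where $\theta$ is the center of the ball. The functions $1+s_{\theta'}$ in the ball have norm at most $e^R$. Two of them within $e^{-R}$ in norm are within $\log2$ for $\rho$. A volume comparison in dimension $d+1$ finishes (b).

For (c), put $A=e^{\rho(\theta,\theta')}$, and assume by symmetry that $1+s_{\theta'}(x_1)=A(1+s_\theta(x_1))$. The point $x_2=x_0+(x_1-x_0)/(1+s_\theta(x_1))$ lies in $\mathcal X_\theta$ and has $1+s_{\theta'}(x_2)\ge A$.

Let $E=\{1+s_{\theta'}<\sqrt A\}$. For $j\ge1$, the homothet of $\{s_\theta\le j\}$ with center $x_2$ and ratio $1-A^{-1/2}$ misses $E$. So $|E\cap\{s_\theta\le j\}|\le dA^{-1/2}j^d|\mathcal X_\theta|$, and hence $\int_Ee^{-2cs_\theta}\lesssim A^{-1/2}|\mathcal X_\theta|$. By (a), $\int_{E^c}e^{-2cs_{\theta'}}\lesssim A^{-1/2}|\mathcal X_{\theta'}|$. Apply Cauchy–Schwarz on $E$ and on $E^c$. ∎

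*Proof of Proposition 1.* Since $\rho\lesssim\|\theta-\theta'\|$, we have $1\le N(T)\lesssim T^d$. A ratio of positive affine functions is extremal at extreme points of $\mathcal X$. For a polytope with $k$ vertices this gives $N(T)\le(C\log T)^k$.

For the unit ball and unit vectors $e,x$, we have $s_{ve}(x)=v\|x-e\|^2/2$. Therefore
$$\log(1+v\|e-e'\|^2/2)\le\rho(ve,ve')\le\sqrt{2v}\,\|e-e'\|.$$
With Lemma 9(b), this gives $T^{(d-1)/2}\lesssim N(T)\lesssim T^{(d-1)/2}\log T$. ∎

### C.2 Proof of Lemma 1

(a) We use the compactness argument of Yan et al. (2025). Write the difference of densities as $(\lambda-\lambda')(f_{G'}-p_0)+\lambda(f_G-f_{G'})$. If the claim fails, normalizing and passing to a subsequence gives
$$\alpha_1(f_{\bar G}-p_0)+\alpha_2\dot f=0,\qquad|\alpha_1|+|\alpha_2|=1 .$$
Here $\dot f\ne0$ is a difference quotient or directional derivative of $f_G$ at parameters other than $G_0$. Distinct parameters give distinct Gaussians for almost every $x$, and distinct Gaussians are linearly independent over polynomials in $z$. So $\alpha_1=0$ and then $\alpha_2=0$, a contradiction.

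(b) By (a), it suffices to exclude a subsequence with $G\to G_0$. Write $u=a^\top x+b$. Along a further subsequence, for almost every $x$, Fourier transforms in $z$ give
$$(\lambda/\lambda^*)\big(e^{iuv-(\nu-1)v^2/2}-1\big)\to e^{iu^*v-(\nu^*-1)v^2/2}-1\qquad(v\in\mathbb R).$$
The left side is $1+o(1)$ times a quadratic polynomial in $v$. So the right side is a polynomial, which forces $G_*=G_0$.

(c) We use a Noetherian argument in the spirit of Bautin ideals (Françoise and Yomdin, 1997). Let $F$ be real-analytic near a compact box $\Omega$, with values in a Banach space. Let $\Gamma$ be a linear space of continuous functionals that separates points. We claim that
$$\|F\|\lesssim\sum_{j\le J}|\gamma_jF|\ \text{ on }\Omega\qquad\text{for some }\gamma_1,\dots,\gamma_J\in\Gamma .$$
The ring of germs of analytic functions on a compact box is Noetherian (Frisch, 1967). So finitely many $\gamma_jF$ generate the ideal $\mathcal I$ generated by all $\gamma F$ with $\gamma\in\Gamma$.

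Take any continuous functional $\phi$ and any $y\in\Omega$. On the span of the Taylor coefficients of $F$ at $y$ of order below $k$, $\phi$ agrees with some $\gamma\in\Gamma$. So the germ of $\phi F$ lies in $\mathcal I_y+\mathfrak m_y^k$ for every $k$, where $\mathfrak m_y$ is the maximal ideal. By Krull's intersection theorem it lies in $\mathcal I_y$. Compactness gives $|\phi F|\le C_\phi\sum_j|\gamma_jF|$, and the uniform boundedness principle proves the claim.

Apply the claim to $F=(p-p')e^{z^2/(2\bar\nu)}/\bar f\in C_b(\mathcal X\times\mathbb R)$. Here both parameters range over a box, and $\bar\nu>1$ exceeds all variances in it. This map extends boundedly and holomorphically to a complex neighborhood, so it is analytic. Let $\Gamma$ consist of integration against $\bar fe^{-z^2/(2\bar\nu)}$ times bounded functions. We obtain a bounded $\pi$ with
$$|p-p'|\lesssim\Big\|\int\pi\,(p-p')\Big\|\,e^{-z^2/(2\bar\nu)}.\tag{5}$$
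Taking the box $\Xi$ proves (c).

(d) A class is regular if it has a map $\Phi$ into a Euclidean space of fixed dimension with
$$|\sqrt p-\sqrt{p'}|\le F_0\|\Phi p-\Phi p'\|,\qquad\|F_0\|_2\lesssim1,\qquad\|\Phi p-\Phi p'\|\lesssim h(p,p').\tag{6}$$
On the box $\{\lambda\le\frac12,\nu\le\frac32\}$ we have $p\ge p_0/2$, and we take $\bar\nu=7/4$. On the box $\{|\nu-1|\le0.1\}$ we have $p\gtrsim e^{-z^2/1.6}$, and we take $\bar\nu=1.2$. In both cases (5) gives (6) with $\Phi p=\int\pi p$. Taking $p'=p_0$ in (5) gives the pointwise claim.

The rest of $\mathcal B$ has $\lambda\ge\lambda_0$ and $|\nu-1|\ge0.1$. By (a), it is bounded away from $p_0$. Also by (a), a subset of diameter $\epsilon'$ splits into $(C\epsilon'/\epsilon)^{d+2}$ groups, in each of which $G$ is within $\epsilon$ of some $G_j$. Replacing $G$ by $G_j$ changes $\sqrt p$ by at most $|\sqrt{f_G}-\sqrt{f_{G_j}}|\le\epsilon F_1$, for a fixed $F_1\in L^2$.

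The resulting densities lie on a segment whose endpoints are $O(\epsilon')$ apart. Cut it into $k=\lceil(\epsilon'/\epsilon)^2\rceil$ equal pieces. Pointwise, the oscillation of $\sqrt p$ on a piece is at most $k^{-1/2}$ times its oscillation on the segment. Each piece therefore gives a bracket of width $O(\epsilon)$. ∎

### C.3 Proof of Lemma 2

Theorem 1 of Wong and Shen (1995) concerns a class whose Hellinger bracketing entropy satisfies $\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H_B^{1/2}(u/C)\,du\le c\sqrt n\epsilon^2$. It states that, with probability at least $1-4e^{-cn\epsilon^2}$, every member with $\|\sqrt p-\sqrt{p_*}\|_2\ge\epsilon$ has smaller likelihood than $p_*$.

On a shell $\{\epsilon\le\|\sqrt p-\sqrt{p_*}\|_2\le2\epsilon\}$ of a regular class, the integral is $O(\epsilon)$. For $\mathcal Z$ it vanishes when $n\epsilon^2\ge1$, since $\mathcal Z$ lies in one bracket of width $O(n^{-3/2})$. Summing over dyadic shells proves (a).

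For (b), $\ell(p)-\ell(p_*)\le2\sum_i(\sqrt{p/p_*}-1)(X_i,Z_i)$, and the summands have nonpositive mean. By regularity they have an envelope $F$ with $\|F\|_{L^2(P_*)}\asymp\sqrt{v/n}$. Theorem 2.14.2 of van der Vaart and Wellner (1996) bounds the expected supremum of the centered sum by $C\sqrt n\int_0^{\|F\|}\sqrt{1+H_B(u)}\,du\lesssim\sqrt v$. ∎

### C.4 Proofs of Lemma 3 and Proposition 2

(a) Pointwise,
$$|\sqrt p-\sqrt{p'}|\asymp\frac{|g-g'-(\lambda-\lambda')|\sqrt{p_0}}{\sqrt{1+g+g'}},\qquad|\sqrt w-\sqrt{w'}|\asymp\frac{|g-g'|\sqrt{p_0}}{\sqrt{1+g+g'}}.\tag{7}$$
Now $|\lambda-\lambda'|\lesssim h(p,p')$ by Lemma 1(a). Also $|\lambda-\lambda'|\le\int|g-g'|dP_0\lesssim\|\sqrt w-\sqrt{w'}\|_2$ by Cauchy–Schwarz. This proves (a), the case $p'=p_0$ being $\lambda'=0$.

(b) Let $D=\psi(t)-\psi(\zeta)$ and
$$\bar\psi(\zeta)=2Q(\zeta)-\zeta^2/2=\psi(t)+\kappa(\zeta-t)-\delta(\zeta-t)^2/2.\tag{8}$$
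Then $\psi\le\bar\psi$, with equality on $[0,\tau]$. For $\lambda_0$ small, $\tau$ is large, so $\psi'(\zeta)=m-\zeta/\nu\le-c\zeta$ beyond $\tau$. We claim that
$$D\gtrsim\kappa|\zeta-t|+|\delta|(\zeta-t)^2+(\zeta^2-\tau^2)_+.\tag{9}$$

- For $\zeta\le t$, use (8), noting that $\kappa\ge|\delta|t$ when $\delta<0$.
- For $\zeta>t$ and $t<\tau$, we have $\kappa=0$ and $\delta>0$. Use $\psi\le\bar\psi$ and the bound on $\psi'$.
- For $\zeta>t=\tau$, use $D\gtrsim\zeta^2-\tau^2$ and $\kappa\lesssim\tau$.

By (9) and (1), every term in (b) except $\bar tS$ is $O(\Psi)$. If $\zeta\ge\bar t/2$, then $\bar tS\le2\zeta S$. Otherwise $\bar t\le2(|\zeta-t|+r)$, and so
$$\bar tS\le2m\bar t\le\kappa\bar t+|\delta|\bar t^2\lesssim1+D .$$

(c) The function $v\mapsto\min(v,2v)$ has slopes in $[1,2]$, so (1) gives the two bounds on $w$. On the core, $\Psi\le3$ by (8), and $|\mathcal K|\asymp r|\mathcal X_{\bar t\theta}|$. This gives the lower bound on $W$.

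By (b), $we^{\Psi/2}\lesssim e^{\psi(t)-\Psi/2}\lesssim e^{\psi(t)}r|\mathcal X_{\bar t\theta}|\,\Pi$ when $c_1$ is small. By Lemma 9(a), $\int\Pi\lesssim1$. The remaining claims follow. ∎

*Proof of Proposition 2.* For a light prompt, use Lemma 1(a) and $\chi^2(f_{G_*}\|p_0)<\infty$. For a heavy prompt, $t=\tau$, $r\asymp1/\tau$ and $\psi(t)=-\tau^2/2$. The statement does not involve $n$, so we may apply Lemma 3 with $n=\lceil1/\lambda^*\rceil$, together with Lemma 9(a). ∎

### C.5 Proof of Lemma 4

*Regularity.* In a cell, $|\log(w/w^\circ)|\le2\Lambda^{-3}\Psi^\circ$. Lemma 3(c) then gives $W\asymp W^\circ$ and $w\lesssim W^\circ\Pi^\circ$.

The function $q=\log(g/g^\circ)$ lies in the space $\mathcal V$ of polynomials of degree at most two in $(x,z)$. Let $(e_j)$ be a basis of $\mathcal V$ that is orthonormal in $L^2(w^\circ)$, and put $E^2=\sum_je_j^2$. The core contains a ball of radius $c/T$, located at $|z|\lesssim T$, on which $w^\circ\gtrsim W^\circ/T$. Hence
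$$W^\circ E^2\le T^C(1+z^2)^2\le T^C(\Psi^\circ)^2,$$
and Lemma 3(c) gives
$$\int_{\Psi^\circ>\Lambda^3}E^2e^{2\Lambda^{-3}\Psi^\circ}w^\circ\le T^Ce^{-\Lambda^3/4}\to0.\tag{10}$$
For two members, $|\sqrt w-\sqrt{w'}|\le\sqrt{w^\circ}e^{\Lambda^{-3}\Psi^\circ}|q-q'|$ everywhere. On $\{\Psi^\circ\le\Lambda^3\}$ we also have $|\sqrt w-\sqrt{w'}|\gtrsim\sqrt{w^\circ}|q-q'|$. By (10), this set carries most of $\int(q-q')^2w^\circ$.

Let $\Phi p$ consist of $\lambda$ and the coordinates of $q$. By (7) and Lemma 3(a), criterion (6) holds with $F_0=C(\sqrt{p_0}+E\sqrt{w^\circ}e^{\Lambda^{-3}\Psi^\circ})$.

*Partition.* Group the members of $\mathcal T$ by five labels:

1. the sign of $\beta$;
2. the integer parts of the base-two logarithms of $r$, $\bar t$, $|\delta|+T^{-2}$ and $|\beta|+T^{-1}$;
3. $\lfloor\psi(t)\rfloor$;
4. $\lfloor t/2^{\lfloor\log_2r\rfloor}\rfloor$;
5. the point nearest to $\bar t\theta$ in a fixed maximal $1$-separated subset of $\{\|\theta\|\le CT\}$.

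By (1) and (8),
$$\log g=\psi(t)/2+\zeta^2/4+O\big(1+|\zeta-t|/r+|\delta|(\zeta-t)^2+\zeta S\big).$$
If $p'$ has the same labels as $p$, then
$$\frac{|\zeta-t'|}{r'}\lesssim1+\frac{|\zeta-t|}r,\qquad|\delta'|(\zeta-t')^2\lesssim1+(|\delta|+T^{-2})(\zeta-t)^2,\qquad\zeta S'\lesssim\zeta S+\frac\zeta{\bar t}+\frac\zeta T .$$
All three are $O(\Psi)$ by Lemma 3(b), so $|\log(g'/g)|\lesssim\Psi$. Since $\Psi\asymp1+|\psi(t)-\log w|$ by Lemma 3(c), we also get $\Psi'\asymp\Psi$. Each group is thus a bounded set in $\mathcal V$ for the norm $\sup|q|/\Psi$. A volume comparison splits it into $\Lambda^C$ cells, in each of which any member can serve as the center.

*Counting.* Labels 1 and 2 take $\Lambda^C$ values. Label 3 takes $O(T^2)$ values in all. It takes $O(\Lambda)$ values once $W^\circ\in[v,2v]$, because $|\log W-\psi(t)|\lesssim\Lambda$. Label 5 takes $O(N(T))$ values by Lemma 9(b).

For label 4 there are two cases. If $t=\tau$, then $\psi(t)=-t^2/2$, so label 3 fixes $t$ within $O(1/\tau)=O(r)$. This leaves $O(1)$ values. If $t<\tau$, then $\kappa=0$ and $t=2m/\delta$, so
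$$t/r\le1+t\sqrt\delta\lesssim1+\min(T\sqrt\delta,\ 1/\sqrt\delta).$$
This is always $O(\sqrt T)$, and it is $O(T^{(1-\epsilon)/2})$ when $\delta\notin[T^{-1-\epsilon},T^{-1+\epsilon}]$. Since $e^{K_n}=\sqrt T\,N(T)$, we obtain the total count, (a) and (b).

For (c), integrating in $\zeta$ and using Lemma 9(c) gives
$$\int\sqrt{\Pi\Pi'}\lesssim\sqrt{\frac{r\wedge r'}{r\vee r'}}\,\exp\Big(-\frac{c|t-t'|}{r\vee r'}-\frac{\rho(\bar t\theta,\bar t'\theta')}4\Big).$$
If this is at least $e^{-R}$, then $|t-t'|/r\le e^{CR}$ and $\rho(\bar t\theta,\bar t'\theta')\le CR$. By Lemma 9(b), labels 4 and 5 then take at most $e^{CR}$ values. ∎

### C.6 Proof of Lemma 5

Assume $b^*\ge0$. The core of $p_*$ is $\mathcal K=\mathcal X_{\bar t\theta}\times[\tau-r/2,\tau]$, with $\tau\asymp T$ and $r\asymp1/T$. On it $g_*\asymp1$, so $\int_{\mathcal K}(\sqrt{p_*}-\sqrt{p_0})^2\asymp h_*^2$. By Lemma 1(d), the corresponding integral is $o(h_*^2)$ for members of $\mathcal B$ within $2h_*$ of $p_0$. So $p\notin\mathcal B$ for small $\eta$. Also $\lambda\ge h^2(p,p_0)\ge1/(4n)$. Hence $p\in\mathcal T$.

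Put $q=\log(g/g_*)$. By Lemma 3, the average of $\min(1,q^2)$ over $\mathcal K$ is $O(\eta^2)$. Markov's polynomial inequality along segments shows that $|q|\ge\frac12\max_{\mathcal K}|q|$ on a homothet of $\mathcal K$ with ratio $1/16$. Therefore $\max_{\mathcal K}|q|\lesssim\eta$.

Let $x_0$ maximize $a^{*\top}x$. The core contains the homothet of $\mathcal X\times[\tau-1,\tau]$ with ratio $c/T$ and center $(x_0,\tau)$. At this point, therefore,
$$|q|\lesssim\eta,\qquad\|\nabla q\|\lesssim T\eta,\qquad\|\nabla^2q\|\lesssim T^2\eta .$$
Put $U=(\tau-a^\top x_0-b)/\nu\asymp T$, and define $U_*$ likewise. At the same point,
$$\partial_zq=U_*-U,\qquad\nabla_xq=Ua-U_*a^*,\qquad\partial_z^2q=1/\nu^*-1/\nu,$$
$$q=\log(\lambda/\lambda^*)-\tfrac12\log(\nu/\nu^*)-\tfrac12(\nu U^2-\nu^*U_*^2).$$
The first line gives $|U-U_*|\lesssim T\eta$, $\|a-a^*\|\lesssim\eta$ and $|\nu-\nu^*|\lesssim T^2\eta$. It follows that
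$$b-b^*=-U_*(\nu-\nu^*)+O(T\eta).$$
This bounds $|b-b^*|$. Since $b$ is bounded, it also gives $|\nu-\nu^*|\lesssim\eta+1/T$. The formula for $q$ then bounds $\log(\lambda/\lambda^*)$.

Finally, Taylor's formula gives $|q|\lesssim T^2\eta(1+(z-\tau)^2)$. If $b^*>0$, then $\Psi_*\gtrsim T$ on $\{z<0\}$. Lemma 3(b) then gives $1+(z-\tau)^2\lesssim T\Psi_*$ everywhere. ∎

### C.7 Proof of Lemma 6

*Moments.* The upper bounds on $I_n$ and on the variance follow from (2), by summing over dyadic values of $\Delta_*$. For the lower bound, the ratio of $v\log v-v+1$ to $\frac12(\sqrt v-1)^2$ is at least $4$ for $v>1$, and it tends to $4$ as $v\to1$. For fixed $\epsilon$, the set $\{\Delta_*<-\epsilon\}$ contributes $o(h_*^2)$ to $h_*^2$. Indeed, in $\mathcal T$ it is eventually empty because $\lambda^*\lesssim h_*$. In $\mathcal B$, Lemma 1(d) confines it to $|z|\to\infty$ and bounds its contribution there.

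(a) Under $P_0$, Lemma 2(b) shows that $\ell$ exceeds $1$ on some faint cell with probability at most $T^Ce^{-\Lambda^3/2}$. On $\mathcal Z$ we have $\ell\le n^{-3}\sum_i\sup_GR_G(X_i,Z_i)$, which has mean $O(n^{-2})$. The claim transfers to $P_*$ because every event $A$ satisfies
$$P_*(A)\le P_*(\ell(p_*)>\Lambda^{5/2})+e^{\Lambda^{5/2}}P_0(A).$$

(b) Fix an active cell. Let $g,w,W,\Psi$ refer to its center, and put $\eta=\Lambda^{-3}$. Take an Auerbach basis $(q_j)$ of $\mathcal V$ for the norm $\sup|q|/\Psi$, so that the basis vectors and coordinate functionals have norm one. For complex $\alpha$ with $|\alpha_j|\le2\eta$, put
$$q=\sum_j\alpha_jq_j,\qquad\Delta_\alpha=ge^q-\int ge^qdP_0,\qquad F(\alpha)=\prod_i\big(1+\Delta_\alpha(X_i,Z_i)\big).$$
The function $F$ is holomorphic, and each member of the cell has $e^{\ell(p)}=F(\alpha)$ for some $|\alpha_j|\le\eta$. By Cauchy's formula,
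$$\sup_{\rm cell}e^\ell\lesssim\text{the average of }|F|\text{ over the torus }\{|\alpha_j|=2\eta\}.\tag{11}$$
We have $|e^q-1|\lesssim\eta e^{\Psi/8}$ and $gp_0\le\sqrt{wp_0}+w$. So Lemma 3(c) gives
$$\int g|e^q-1|\,dP_0\lesssim\eta\sqrt W,\qquad\int\frac{|\Delta_\alpha-\Delta_0|^2}{1+\Delta_0}\,dP_0\lesssim\eta^2W\le\frac1n .$$
For $A>0$ and complex $v$, $|A+v|\le A+\operatorname{Re}v+|v|^2/(2A)$. Hence $\int|1+\Delta_\alpha|dP_0\le1+C/n$. By (11),
$$\mathbb E_*\sup_{\rm cell}e^{\ell-\ell(p_*)}=\mathbb E_0\sup_{\rm cell}e^\ell\lesssim1 .$$
Markov's inequality and a union bound prove (b).

(c) By (2), we can choose $B=\Lambda^C$ so that $n\int_{\Delta_*>B}\Delta_*dP_0\to0$. Then w.h.p. the whole sample lies in $A=\{\Delta_*\le B\}$, an event that does not depend on the cell. Since $\int_A\Delta_*dP_0\le0$,
$$\int_A|1+\Delta_\alpha|\,dP_*\le1+C/n+\int_A|\Delta_\alpha||\Delta_*|\,dP_0 .$$
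By (11), it suffices to show that the last integral is $O(1/n)$ for a far active cell.

By (3), $|\Delta_\alpha|\lesssim ge^{\Psi/8}+\eta\sqrt W$. The constant term contributes $O(\eta\sqrt Wh_*)=o(1/n)$. For the other term, put $\bar w=\omega(|\Delta_*|)p_0$, so that $|\Delta_*|\sqrt{p_0}\le\sqrt{B\bar w}$ on $A$.

- On $\{\Psi\le\sqrt\Lambda\}$, Lemma 3(b) gives $ge^{\Psi/8}\sqrt{p_0}\le e^{C\sqrt\Lambda}\sqrt w$. Since the cell is far, (2) bounds the contribution by $Ce^{C\sqrt\Lambda-\Lambda^{3/4}}\sqrt{BW}\,h_*=o(1/n)$.
- On $\{\Psi>\sqrt\Lambda\}$, use $g|\Delta_*|p_0\le\sqrt{Bw\bar w}+Bw$ and $\int_{\Psi>\sqrt\Lambda}we^{\Psi/4}\lesssim We^{-\sqrt\Lambda/4}$. The contribution is at most $CB(\sqrt Wh_*+W)e^{-\sqrt\Lambda/8}=o(1/n)$. ∎

### C.8 Proof of Lemma 7

*Construction.* Fix a small $\mu\in(0,\frac14]$, and a small ball of slopes $a$ on which $s_a\le\mu$. Put $b=\mu-H(a)$, so that the prompt has mean $u=\mu-s_a\in[0,\mu]$. By Lemma 9(b), we can choose at least $N(T)e^{-C\sqrt\Lambda}$ such slopes with $\rho(Ta,Ta')\ge\sqrt\Lambda$ pairwise.

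Let $\nu=2-1/k$, where $k$ runs over a grid in $[T/2,T]$ with spacing $\Lambda^2\sqrt T$. The pairs $(a,k)$ give $M\ge e^{K_n-o(\Lambda)}$ parameters $G_j\in\Theta$. Write $R_j=R_{G_j}$, with norms taken in $L^2(P_0)$.

Completing the square gives $\|R_j\|^2=\sqrt{k/\nu}\,\mathbb Ee^{ku(X)^2}\ge e^{cT}$. Under the law $R_j^2P_0/\|R_j\|^2$, the input $X$ has density proportional to $\bar fe^{ku^2}$, and $Z\mid X\sim\mathcal N(2ku(X),k\nu)$.

Since $\mu^2-u^2\asymp s_a$, this density of $X$ is at most $Ce^{-cs_{Ta}}/|\mathcal X_{Ta}|$. Consequently $|Z-2k\mu|\le\Lambda\sqrt T$ except with probability $O(e^{-c\Lambda^2})$. Two of these laws therefore have Hellinger affinity at most $e^{-c\sqrt\Lambda}$. To see this, use the marginals of $Z$ if their values of $k$ differ, and Lemma 9(c) otherwise.

Let $p_j=p_0(1+\Delta_j)$ have prompt $G_j$ and weight $\sqrt{2I/n}/\|R_j\|$. On $\{|z|\le T\}$ we have $R_j\le n^{1/4+o(1)}$. Uniformly in $i\ne j$, it follows that $\Delta_j\ge-o(1)$ and
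$$n\|\Delta_j\|^2\sim2I,\qquad n\int_{|\Delta_j|>n^{-1/5}}\Delta_j^2\,dP_0\to0,\qquad n\int|\Delta_i\Delta_j|\,dP_0\le e^{-c\sqrt\Lambda}.\tag{12}$$

(a) By (12) and Taylor expansion, $nh^2(p_i,p_j)\sim I/2$. Likewise, under $p_j$ the variable $\ell(p_j)$ has mean $(1+o(1))I$ and variance $O(I)$. Apply Chebyshev's inequality.

(b) Put $V_j=\log(1+\min(\Delta_j,1))$, so that $|V_j|\le\min(1,2|\Delta_j|)$. Suppose that $k'$ indices have $n\int|\Delta_*V_j|dP_0>1$. Truncate $\Delta_*$ at the level $B$ of Appendix C.7. Then Cauchy–Schwarz, (2) and (12) give
$$k'\lesssim\sqrt B\,\Lambda\,\big(k'\Lambda+k'^2e^{-c\sqrt\Lambda}\big)^{1/2}.$$
So $k'\le\Lambda^C$, and we discard these indices.

We now use a truncated second moment, as in Ingster (1997). Let $\tilde P_j$ have density $p_0(1+\Delta_*+\Delta_j)$, and let $L_j=d\tilde P_j^n/dP_*^n$. Since $1+\Delta_*\ge1-\lambda^*\to1$, (12) gives three facts:

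- $\mathbb E_*L_iL_j\to1$ uniformly in $i\ne j$.
- Under $\tilde P_j$, $\log L_j$ has mean at most $(1+o(1))I$ and variance $O(I)$.
- Under $\tilde P_j$, the sum $\sum_iV_j(X_i,Z_i)\le\ell(p_j)$ has mean $(1+o(1))I$ and variance $O(I)$.

Hence the event
$$A_j=\{\log L_j\le(1-\epsilon/2)K_n,\ \ell(p_j)\ge(1-2\epsilon)K_n\}$$
has $\tilde P_j$-probability tending to one, uniformly in $j$. Let $\bar L$ be the average of $L_j\mathbf 1_{A_j}$ over the retained indices. Then $\mathbb E_*\bar L\to1$ and
$$\mathbb E_*\bar L^2\le2e^{(1-\epsilon/2)K_n}/M+1+o(1)\to1 .$$
So $\bar L>0$ w.h.p., which means that some $A_j$ occurs. ∎
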